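# LayerNorm Induces Recency Bias Beyond the Second Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer decoder can rank keys by recency without any positional encoding. Kim et al. (2025) attribute this to LayerNorm, using a second-layer calculation in which random inner products are replaced by their limits. We analyze the same network without this approximation and follow it through depth. In hidden size $d$, the expected scores exhibit recency bias at every layer from the second up to layer $e^{\sqrt d}/d^2$. The scores of an individual input acquire the bias at a depth of exact order $e^{\sqrt d}/\sqrt d$. For every $d\ge3$ and every sequence length, the bias almost surely becomes relative: deep scores decrease quadratically with the query–key distance. When the scores are scaled to be small, the bias holds at all layers after the first simultaneously, with high probability. All four results extend to residual connections and anisotropic inputs.

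## 1 Introduction

The causal mask allows Transformer decoders to recover token positions without a positional encoding (Haviv et al., 2022). Zuo et al. (2025) observe one form of this information throughout the layers of a decoder: nearby hidden states are more similar than distant ones. In attention scores, this preference for nearby keys is called recency bias.

Existing derivations for the full causal mask cover one step of token mixing. Zuo et al. (2025) give an approximate argument for the output of the first layer. Dawes et al. (2026) compute the similarity after one uniform attention layer and compare it with sliding-window attention. Closest to this work, Kim et al. (2025) show that LayerNorm makes the second-layer scores increase with the key index, once random inner products are replaced by their large-dimension limits. They study later layers by simulation. Multi-layer theories of position bias mainly concern a different quantity, the accumulated influence of each input position (Wu et al., 2025; Herasimchyk et al., 2026; Chowdhury, 2026).

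Two questions therefore remain. The first is whether the bias survives depth, given that deep causal attention collapses all tokens onto the first (Wu et al., 2024; Karagodin et al., 2024). The second is whether it holds for the actual random scores, since the neglected fluctuations are much larger than the predicted bias.

We address both questions in the model of Kim et al. (2025). We prove their conclusion for the expected scores and extend it from one layer to exponentially many. We then determine the depth at which individual inputs show the bias, and find its limiting shape. Finally, we prove that a small score scale gives the bias at every layer after the first.

## 2 Theoretical Analysis

### 2.1 Preliminaries

Consider $n\ge3$ tokens and hidden size $d\ge3$. Write $N(x)=x/|x|$, and let $\Pi$ subtract from a vector the mean of its coordinates. Then $\mathrm{LayerNorm}(x)=\sqrt d\,N(\Pi x)$. Layer $\ell$ of the parameter-free decoder computes

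$$
\begin{aligned}
Y&=\mathrm{LayerNorm}(X^{(\ell-1)}),\\
S^{(\ell)}&=\mathrm{Causal}(\beta\,YY^\top/d),\\
X^{(\ell)}&=\mathrm{Softmax}(S^{(\ell)})\,Y+\gamma X^{(\ell-1)}.
\end{aligned}
$$

LayerNorm and softmax act on rows, and $\mathrm{Causal}$ sets the entries above the diagonal to $-\infty$. The constant $\gamma\in\{0,1\}$ switches the residual connection off or on. The standard score scale, used by Kim et al. (2025), is $\beta=\sqrt d$. We also use their definition of the bias.

**Definition 1.** A matrix $S$ exhibits *recency bias* if $S_{ij}>S_{ik}$ whenever $i\ge j>k$.

The length $n$ is arbitrary but fixed in all limits.

### 2.2 LayerNorm

We start with isotropic inputs and no residual connection.

**Theorem 1.** *Let the input embeddings be independent $\mathcal N(0,I_d/d)$ vectors, and let $\beta=\sqrt d$ and $\gamma=0$. Put $\tau_*=e^{\sqrt d}/\sqrt d$.*

*(a) **Expected scores.** As $d\to\infty$, uniformly over the layers $\ell\ge2$ with $\ell\le\tau_*/d^{3/2}$,*

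$$
\mathbb E\big[S^{(\ell)}_{ij}-S^{(\ell)}_{ik}\big]=(1+o(1))\binom{\ell}{2}\sqrt d\,e^{1-2\sqrt d}\,(j-k)\qquad(i>j>k).
\tag{1}
$$

*For large $d$, the matrix $\mathbb E S^{(\ell)}$ exhibits recency bias at all of these layers.*

*(b) **Deep layers.** For every fixed $d\ge3$, almost surely there is a number $K\in(0,\infty)$, depending on the input, such that*

$$
S^{(\ell)}_{ij}=\sqrt d-(K+o(1))\,4^{-\ell}(i-j)^2\qquad(i\ge j,\ \ell\to\infty).
\tag{2}
$$

*In particular, all sufficiently deep layers exhibit recency bias.*

*(c) **Onset.** Let $d\to\infty$. If $\ell/\tau_*\to0$, then $\mathbb P(S^{(\ell)}_{ij}>S^{(\ell)}_{ik})\to1/2$ for $i>j>k$, and $S^{(\ell)}$ exhibits recency bias with probability at most $1/(n-1)!+o(1)$. If $L/\tau_*\to\infty$, then with probability tending to one, $S^{(\ell)}$ exhibits recency bias for all $\ell\ge L$.*

Complete proofs are in Appendices A.2–A.4.

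*Proof sketch.* For (a), we compare token $i$ with a copy that attends to the earlier tokens frozen at their initial values. The copy treats all earlier keys symmetrically, so it cancels from expected score differences. We expand the remainder to second order in the off-diagonal attention weights.

For (b), the tokens approach the first token, and attention approaches the running average $z_i\mapsto i^{-1}\sum_{k\le i}z_k$. The slowest nonconstant mode of this map is $z_i=i-1$, with eigenvalue $1/2$. The tokens therefore become equally spaced along a short arc. LayerNorm gives them equal norms, so each score is a constant minus a multiple of a squared distance.

For (c), the scores initially change by order $1/\tau_*$ per layer, so their random initial order persists for $o(\tau_*)$ layers. Conversely, the tokens collapse within $O(\tau_*)$ layers, and the slowest mode dominates after $O(\tau_*)$ more. ∎

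Parts (a) and (c) identify the sense in which Theorem 1 of Kim et al. (2025) holds. It is true for $\mathbb E S^{(2)}$, whose slope is asymptotically $e$ times the slope in their formula. It does not hold with high probability for $S^{(2)}$ itself.

The onset is late because, at $\beta=\sqrt d$, each token attends almost entirely to itself. A small score scale removes the delay.

**Theorem 2.** *Take the inputs of Theorem 1 and $\gamma=0$. There are $\beta_0,c,K>0$, depending only on $n$, such that for every $0<\beta\le\beta_0$,*

$$
\mathbb P\big(S^{(\ell)}\text{ exhibits recency bias for every }\ell\ge2\big)\ge1-Ke^{-cd}.
$$

*Proof sketch.* Under uniform attention, the coefficients of the hidden states in terms of the inputs remain ordered by likelihood ratio at every depth. For orthogonal inputs, the cosine similarities then satisfy $C_{ik}\le C_{ij}C_{jk}<C_{ij}$ for $k<j<i$. Continuity transfers the strict inequality to any bounded number of layers. The estimate behind Theorem 1(c) covers all remaining layers at once. Appendix A.5 gives the details. ∎

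Removing LayerNorm reverses the order in deep layers.

**Proposition 1.** *Replace LayerNorm by the identity, with $\beta=\sqrt d$ and $\gamma=0$. If $\langle x_1^{(0)},x_2^{(0)}\rangle<|x_1^{(0)}|^2$, then for all large $\ell$ we have $S^{(\ell)}_{ij}<S^{(\ell)}_{ik}$ whenever $i\ge j>k$. The inputs of Theorem 1 satisfy this condition with probability $1-e^{-\Omega(d)}$.*

The proof is in Appendix A.6.

### 2.3 Residual Connection

A residual stream grows with depth, so later layers change its direction less. Karagodin et al. (2025) analyze this slowdown for unmasked attention. To account for it, define

$$
\eta_t=\frac1{1+\gamma t},\qquad \tau_t=\sum_{s=0}^{t-1}\eta_s,\qquad \nu_t=\sum_{s=0}^{t-1}\eta_s^2 .
$$

We call $\tau_t$ the *effective depth*. It equals $t$ when $\gamma=0$ and $\log t+O(1)$ when $\gamma=1$.

**Proposition 2.** *Let $\gamma=1$. Theorem 2 holds unchanged. Theorem 1 holds with three changes:*

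- *the quantities compared with $\tau_*$ are $\tau_{\ell-1}$ and $\tau_{L-1}$, in place of $\ell$ and $L$;*
- *in (1), $\binom\ell2$ becomes $(\tau_{\ell-1}^2+\nu_{\ell-1})/2$;*
- *in (2), $4^{-\ell}$ becomes $1/\ell$.*

The residual connection thus delays the bias, but also makes it decay polynomially instead of exponentially.

### 2.4 Distribution of Input Token Embeddings

Following Kim et al. (2025), Gaussian inputs with anisotropy $\alpha\in[0,1)$ are

$$
x_i^{(0)}=\epsilon_i+\sqrt{\alpha/(1-\alpha)}\;v,
\tag{3}
$$

where $\epsilon_1,\dots,\epsilon_n,v$ are independent $\mathcal N(0,I_d/d)$ vectors.

**Proposition 3.** *Let $\gamma\in\{0,1\}$, with the changes of Proposition 2 when $\gamma=1$. Theorem 1(b) holds for every input distribution with a joint density. For the inputs (3) with fixed $\alpha\in(0,1)$, put*

$$
\tau_*=e^{(1-\alpha)\sqrt d}/\sqrt d,\qquad \lambda=e^{-(1-\alpha)\sqrt d+(1-\alpha^2)^2/2}.
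\tag{4}
$$

*Then Theorem 1(c) holds, Theorem 2 holds with constants that also depend on $\alpha$, and Theorem 1(a) holds with (1) replaced by*

$$
\mathbb E\big[S^{(\ell)}_{ij}-S^{(\ell)}_{ik}\big]=(1+o(1))\,\alpha(1-\alpha)\sqrt d\,\lambda\,\tau_{\ell-1}\,(j-k).
\tag{5}
$$

Appendices A.2–A.5 treat general $\alpha$ and $\gamma$, so they also prove Propositions 2 and 3.

## 3 Comparison with Empirical Results

We ran no new experiments, but the results can be compared with published measurements. Kim et al. (2025) report the recency probability (RP), the frequency of $S_{ij}>S_{ik}$ among triples $i>j>k$. The table lists their second-layer values without residual connections, beside our onset scale.

| $d$ | $\alpha$ | $\tau_*$ | Reported RP |
|---|---|---|---|
| 16 | 0.5 | 1.8 | 0.6382 |
| 64 | 0.5 | 6.8 | 0.5544 |
| 16 | 0 | 13.6 | 0.5015 |
| 64 | 0 | 373 | 0.5000 |

RP falls toward $1/2$ as $\tau_*$ grows, in agreement with Theorem 1(c).

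Zuo et al. (2025) measure a similar statistic for cosine similarities in six-layer decoders. It lies between 0.97 and 0.99 at every layer when the initial weights have standard deviation 0.002 or 0.02. It drops to between 0.55 and 0.73 at standard deviation 0.2. This resembles the contrast between Theorem 2 and Theorem 1(c). The comparison is only qualitative, since their networks contain components that our model omits.

## 4 Conclusion

The recency bias induced by LayerNorm extends far beyond the second layer. At the standard score scale, it appears first in expectation and reaches individual inputs at effective depth of order $e^{(1-\alpha)\sqrt d}/\sqrt d$. At a small score scale, it is present at every layer after the first with high probability.

Kim et al. (2025) point out that their second-layer scores are not a function of relative distance. Equation (2) shows that relativity emerges with depth: the leading positional term depends only on $i-j$, and the input determines only its size.

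## Limitations

The model has one head, no learned weights and no feed-forward blocks. Our estimates are not uniform in $n$, and the constant $\beta_0$ is not explicit. We do not determine the order of the expected scores beyond effective depth $\tau_*/d^{3/2}$. For large $d$, the onset scale exceeds practical depths. The score gaps in (2) tend to zero, so that result describes the order and shape of the scores and does not imply concentrated attention.

## References

- B. D. Chowdhury. 2026. Lost in the middle at birth: An exact theory of Transformer position bias. arXiv:2603.10123.
- C. Dawes, N. Alonso, T. Figliolia, and B. Millidge. 2026. How local mixing encodes relative position in global NoPE attention. arXiv:2609.38109.
- B. Geshkovski, H. Koubbi, Y. Polyanskiy, and P. Rigollet. 2024. Dynamic metastability in the self-attention model. arXiv:2410.06833.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. 2023. A mathematical perspective on Transformers. arXiv:2312.10794.
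- G. H. Hardy. 1949. *Divergent Series*. Oxford University Press.
- A. Haviv, O. Ram, O. Press, P. Izsak, and O. Levy. 2022. Transformer language models without positional encodings still learn positional information. *Findings of EMNLP*.
- H. Herasimchyk, R. Labryga, T. Prusina, and S. Laue. 2026. A structural theory of position bias in Transformers. arXiv:2602.16837.
- N. Karagodin, S. Ge, Y. Polyanskiy, and P. Rigollet. 2025. Normalization in attention dynamics. arXiv:2510.22026.
- N. Karagodin, Y. Polyanskiy, and P. Rigollet. 2024. Clustering in causal attention masking. arXiv:2411.04990.
- S. Karlin. 1968. *Total Positivity*. Stanford University Press.
- J. Kim, X. Liu, Z. Lin, L. Ji, Y. Gong, and E. Choi. 2025. LayerNorm induces recency bias in Transformer decoders. arXiv:2509.21042.
- X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, and A. Jadbabaie. 2024. On the role of attention masks and LayerNorm in Transformers. arXiv:2405.18781.
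- X. Wu, Y. Wang, S. Jegelka, and A. Jadbabaie. 2025. On the emergence of position bias in Transformers. *ICML*.
- C. Zuo, P. Guerzhoy, and M. Guerzhoy. 2025. Position information emerges in causal Transformers without positional encodings via similarity of nearby embeddings. arXiv:2501.00073.

## A Proofs

### A.1 Notation and Input Estimates

Let $H$ be the range of $\Pi$, so $\dim H=d-1\ge2$. Set

$$
x_i(t)=\Pi x_i^{(t)}/\sqrt d,\qquad r_i=|x_i|,\qquad u_i=N(x_i),\qquad C_{ij}=\langle u_i,u_j\rangle .
$$

Then $S^{(t+1)}_{ij}=\beta C_{ij}(t)$ for $j\le i$, and the network is exactly

$$
x_i(t+1)=\sum_{k\le i}B_{ik}u_k,\qquad B_{ik}=A_{ik}+\gamma r_i\mathbf 1_{k=i},\qquad A_{ik}=\frac{e^{\beta C_{ik}}}{\sum_{l\le i}e^{\beta C_{il}}}.
\tag{6}
$$

The right-hand sides are evaluated at time $t$. Row $i$ of $B$ sums to $1+\gamma r_i$, so $r_i(t+1)\le1+\gamma r_i(t)$. The direction $u_1$ is constant in time. We write $P$ for the projection onto $u_1^\perp$.

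For the inputs (3), $C_{ij}(0)$ with $i\ne j$ is the sample correlation of $d$ independent Gaussian pairs with correlation $\alpha$. We use three standard consequences.

**(G1)** We have $\mathbb P(|C_{ij}(0)-\alpha|>s)\le Ke^{-cds^2}$ for all $s\ge0$. For small $s$, apply Bernstein's inequality to the sample moments. Decreasing $c$ covers the remaining values, since $|C_{ij}-\alpha|\le2$.

**(G2)** For each fixed $s>0$, we have $\mathbb P(r_i(0)>s)\le e^{-\Omega(d)}$, because $r_i(0)\le|x_i^{(0)}|/\sqrt d$.

**(G3)** By the central limit theorem and the delta method, the variables $\sqrt d\,(C_{ij}(0)-\alpha)$ converge jointly to a centered Gaussian vector. Its covariance is that of the polynomials $g_ig_j-\frac\alpha2(g_i^2+g_j^2)$, where the $g_i$ are standard Gaussians with pairwise correlation $\alpha$. Each polynomial has variance $(1-\alpha^2)^2$. The difference of two distinct ones is nonconstant, so it has positive variance.

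Define $\lambda$ by (4), also when $\alpha=0$. By (G1) and (G3), the variable $e^{\sqrt d(C_{ij}(0)-1)}/\lambda$ is bounded in $L^p$ for each finite $p$, and its mean tends to one.

### A.2 Proof of Theorem 1(a)

Here $\beta=\sqrt d$ and $d>n$. The vectors $u_i(0)$ are almost surely linearly independent. Since $B$ is triangular with positive diagonal, they remain so. Thus all layers are defined and $S_{ii}>S_{ij}$ for $j<i$. It remains to prove (1) and (5).

For $v=(v_1,\dots,v_n)\in H^n$, let $E_{ik}=e^{\beta(\langle v_i,v_k\rangle-1)}$ and

$$
Z_i=1+\sum_{k<i}E_{ik},\qquad q_i=\sum_{k<i}E_{ik}\langle v_i,v_k\rangle,\qquad F_i=\sum_{k<i}E_{ik}\big(v_k-\langle v_i,v_k\rangle v_i\big).
$$

A superscript $\circ$ denotes the value at time zero. Fix $t=\ell-1\ge1$, and put

$$
\tau=\tau_t,\qquad \varepsilon=\max_{k<i}E_{ik}^\circ,\qquad \delta=\beta\tau\varepsilon .
$$

Note that $\varepsilon\le\tau\varepsilon\le\delta$. With $D_k$ denoting the derivative in $v_k$, define

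$$
\eta_{i,s}=\frac1{1+\gamma(s+r_i^\circ)},\qquad \tau_{i,s}=\sum_{s'<s}\eta_{i,s'},\qquad \sigma_{ik}=\sum_{s<t}\eta_{i,s}\tau_{k,s},\qquad J_{ik}=D_kF_i(u^\circ)[F_k^\circ].
$$

Finally, let $\tilde u_i(s)$ be the direction of a copy of token $i$ that follows (6) while tokens $1,\dots,i-1$ stay at their initial values.

**Lemma 1.** *For $j<i$, with constants depending only on $n$,*

$$
C_{ij}(t)=\langle\tilde u_i(t),u_j^\circ\rangle+\tau_{j,t}\langle u_i^\circ,F_j^\circ\rangle+O(\delta^2),
\tag{7}
$$

$$
\begin{aligned}
C_{ij}(t)={}&\langle\tilde u_i(t),u_j^\circ\rangle+\langle u_i^\circ,u_j(t)-u_j^\circ\rangle\\
&+\tau_{i,t}\tau_{j,t}\langle F_i^\circ,F_j^\circ\rangle+\sum_{k<i}\sigma_{ik}\langle J_{ik},u_j^\circ\rangle+O(\delta^3).
\end{aligned}
\tag{8}
$$

*Moreover, there is $c_0=c_0(n)>0$ such that $\delta\le c_0$ implies $\beta|C_{ij}(t)-C_{ij}(0)|=O(\delta)$.*

*Proof.* If $\delta>c_0$, then (7) and (8) are immediate. Inner products of unit vectors are bounded, $\tau F_i^\circ=O(\delta)$, and $\tau^2J_{ik}=O(\delta^2)$. Assume therefore that $\delta\le c_0$, with $c_0$ small.

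Let $\mathcal U$ be the convex set where $|v_k-u_k^\circ|\le1/\beta$ for all $k$. On $\mathcal U$ we have $E_{ik}\le e^3\varepsilon$. Hence the derivatives of order $p=0,1,2$ of $F_i$, $q_i$ and $Z_i-1$ are $O(\beta^p\varepsilon)$ there.

The following estimates apply both to token $i$ and to its copy. Put $\rho=(1+q_i+\gamma r_iZ_i)^{-1}$. Equation (6) reads $Z_ix_i(s+1)=\rho^{-1}u_i+F_i$, with $F_i\perp u_i$. On $\mathcal U$, this gives

$$
u_i(s+1)=\frac{u_i+\rho F_i}{\sqrt{1+\rho^2|F_i|^2}},\qquad r_i(s+1)=\Big(\gamma r_i+\frac{1+q_i}{Z_i}\Big)\sqrt{1+\rho^2|F_i|^2}.
\tag{9}
$$

While the configuration stays in $\mathcal U$, we have $(1+q_i)/Z_i\ge1/2$. Thus $\gamma r_i(s)\ge\gamma s/2$ and $\rho\le2\eta_s$, so step $s$ moves $u_i$ by $O(\eta_s\varepsilon)$. The total displacement is $O(\tau\varepsilon)=O(\delta/\beta)$. By induction, the configuration stays in $\mathcal U$ through time $t$. This proves the last assertion of the lemma. It also shows that $F_i,q_i,Z_i$ stay within $O(\varepsilon\delta)$ of their initial values.

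Summing the second equation in (9) gives

$$
\gamma r_i(s)=\gamma\big(r_i^\circ+s(1+q_i^\circ)/Z_i^\circ+O(s\varepsilon\delta)\big).
$$

Consequently $\rho=\bar\rho_s(1+O(\varepsilon\delta))$, where

$$
\bar\rho_s=\big((1+\gamma s)(1+q_i^\circ)+\gamma r_i^\circ Z_i^\circ\big)^{-1}=\eta_{i,s}(1+O(\varepsilon))
$$

is the same for the token and its copy. Expanding the first equation in (9) yields

$$
u_i(s+1)-u_i(s)=\bar\rho_sF_i-\tfrac12\bar\rho_s^2|F_i^\circ|^2u_i^\circ+O(\eta_s\varepsilon^2\delta).
\tag{10}
$$

Summing (10), both $u_i(s)$ and $\tilde u_i(s)$ equal

$$
u_i^\circ+\tau_{i,s}F_i^\circ+O(\tau\varepsilon\delta).
\tag{11}
$$

Now expand $F_i$ about $u^\circ$ for the token and for its copy. The Taylor remainders are $O(\beta^2\varepsilon(\tau\varepsilon)^2)=O(\varepsilon\delta^2)$. By (11), the two values of $F_i$ at time $s$ differ by

$$
\sum_{k<i}\tau_{k,s}J_{ik}+O(\varepsilon\delta^2).
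$$

Subtracting the two versions of (10) and summing over $s$, we obtain

$$
u_i(t)-\tilde u_i(t)=\sum_{k<i}\sigma_{ik}J_{ik}+O(\delta^3).
\tag{12}
$$

Equations (7) and (8) follow by inserting (11) and (12) into the identity

$$
\begin{aligned}
C_{ij}(t)={}&\langle\tilde u_i(t),u_j^\circ\rangle+\langle u_i^\circ,u_j(t)-u_j^\circ\rangle\\
&+\langle u_i(t)-u_i^\circ,u_j(t)-u_j^\circ\rangle+\langle u_i(t)-\tilde u_i(t),u_j^\circ\rangle .\qquad∎
\end{aligned}
$$

We now take expectations, using three observations.

- The copy $\tilde u_i(t)$ is a symmetric function of the first $i-1$ inputs. By exchangeability, $\mathbb E\langle\tilde u_i(t),u_j^\circ\rangle$ does not depend on $j<i$.
- We have $\eta_s/(1+r_i^\circ)\le\eta_{i,s}\le\eta_s$, and $r_i^\circ\to0$ in probability.
- We have $\mathbb E\delta^p=O((\beta\tau\lambda)^p)$, and the depth assumption gives $\tau\lambda=O(d^{-2})$.

All the resulting error terms are uniform in $t$.

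**Case $\alpha>0$.** We have $\langle u_i^\circ,F_j^\circ\rangle=\sum_{k<j}E_{jk}^\circ(C_{ik}^\circ-C_{jk}^\circ C_{ij}^\circ)$. The factor in parentheses is bounded and tends to $\alpha(1-\alpha)$ in probability. Since $E^\circ_{jk}/\lambda$ is bounded in $L^2$ with mean tending to one,

$$
\mathbb E\big[\tau_{j,t}\langle u_i^\circ,F_j^\circ\rangle\big]=(j-1)\alpha(1-\alpha)\tau\lambda+o(\tau\lambda).
$$

Also $\mathbb E\delta^2=O(\tau\lambda/d)$. Equation (7) therefore gives (5).

**Case $\alpha=0$.** The directions $u_k^\circ$ are independent, uniform on the unit sphere of $H$, and independent of the radii. The second term of (8) has mean zero, because $u_j(t)$ depends only on the first $j$ inputs.

For a uniform $u$ and a unit vector $v$, put $\xi=\langle u,v\rangle$. Rotational symmetry gives

$$
\mathbb E_u\big[e^{\beta(\xi-1)}(v-\xi u)\big]=\lambda'v,\qquad \lambda'=\mathbb E\big[e^{\beta(\xi-1)}(1-\xi^2)\big]\sim\lambda=e^{1/2-\sqrt d}.
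$$

For $k<i$, the vector $F_k^\circ$ is tangent to the sphere at $u_k^\circ$ and does not depend on $u_i^\circ$. The identity above and its tangential derivative therefore give

$$
\mathbb E_{u_i^\circ}F_i^\circ=\lambda'\sum_{k<i}u_k^\circ,\qquad \mathbb E_{u_i^\circ}J_{ik}=\lambda'F_k^\circ .
$$

Furthermore, $\mathbb E\langle F_k^\circ,u_l^\circ\rangle=\lambda'\mathbf 1_{l<k}$. This follows from the first formula for $l<k$, from tangency for $l=k$, and from independence for $l>k$. Conditionally on the radii, the third and fourth terms of (8) thus have total mean

$$
\lambda'^2\Big((j-1)\tau_{i,t}\tau_{j,t}+\sum_{j<k<i}\sigma_{ik}\Big).
$$

We have $\mathbb E[\tau_{i,t}\tau_{j,t}]=\tau^2+o(\tau^2)$ and $\mathbb E\sigma_{ik}=(\tau^2-\nu_t)/2+o(\tau^2)$. The error in (8) has mean $O(\mathbb E\delta^3)=O(\tau^2\lambda^2/\sqrt d)$. Increasing $j$ by one, with $j+1<i$, therefore increases $\mathbb E C_{ij}(t)$ by

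$$
(1+o(1))\,\lambda^2(\tau^2+\nu_t)/2 .
$$

For $\gamma=0$ we have $(\tau^2+\nu_t)/2=\binom\ell2$. Multiplying by $\sqrt d$ completes the proof. ∎

### A.3 Proof of Theorem 1(b)

We first need collapse onto the first token for the update (6). Lemma 2 adapts the hemisphere arguments of Geshkovski et al. (2023) and Wu et al. (2024). Lemma 3 is a discrete counterpart of the continuous-time theorem of Karagodin et al. (2024), and follows their token-by-token strategy.

**Lemma 2.** *Suppose that $\langle u_k(T),h\rangle\ge c>0$ for all $k$ and some unit vector $h$. Then the same bound holds for all $t\ge T$, and $u_i(t)\to u_1$. The points $p_i=u_i/\langle u_i,h\rangle$ satisfy $p_i(t+1)=\sum_{k\le i}W_{ik}p_k(t)$, where $W=W(t)$ is stochastic and*

$$
W_{ik}=\frac{B_{ik}\langle u_k,h\rangle}{\langle x_i(t+1),h\rangle},\qquad \frac{cA_{ik}}{1+\gamma r_i}\le W_{ik}\le\frac{A_{ik}}{c(1+\gamma r_i)}\quad(k<i).
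\tag{13}
$$

*Proof.* By (6), $\langle x_i(t+1),h\rangle\ge c(1+\gamma r_i)\ge c|x_i(t+1)|$. So $x_i(t+1)\ne0$ and the bound persists. Dividing (6) by $\langle x_i(t+1),h\rangle$ gives (13).

Each step multiplies $\max_i|p_i-p_1|$ by at most $1-\min_iW_{i1}$. We have $A_{i1}\ge e^{-2\beta}/n$ and $r_i(t)=O(1+t)$, so $\sum_t\min_iW_{i1}(t)=\infty$. Hence $p_i\to p_1$. ∎

**Lemma 3.** *Let $\beta=\sqrt d$. For Lebesgue-almost every input, all layers are defined and $u_i(t)\to u_1$ for every $i$.*

*Proof.* We use induction on $i$ and Fubini's theorem. Fix the first $i-1$ inputs so that the claim holds for them. Token $i$ follows $x\mapsto\Phi_t(x)=\gamma x+V_t(N(x))$, where

$$
V_t(u)=\frac{e^\beta u+\sum_{k<i}e^{\beta\langle u,u_k(t)\rangle}u_k(t)}{e^\beta+\sum_{k<i}e^{\beta\langle u,u_k(t)\rangle}} .
$$

*Step 1: null sets have null preimages.* An analytic map from the connected set $H\setminus\{0\}$ to $H$ has this property if its Jacobian determinant is nonzero somewhere. Indeed, it is then a local diffeomorphism outside a null set. For $\gamma=1$ this applies to $\Phi_t$, because $D\Phi_t(x)\to I$ as $|x|\to\infty$.

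For $\gamma=0$ only directions matter. In this step we may thus replace $\Phi_t(x)$ by its positive multiple $|x|\nabla\Psi(N(x))$, where

$$
\Psi(u)=\tfrac12e^\beta|u|^2+\beta^{-1}\sum_{k<i}e^{\beta\langle u,u_k(t)\rangle}.
$$

The Hessian of $\Psi$ is positive definite. A maximizer $u$ of $\Psi$ on the unit ball therefore satisfies $|u|=1$ and $\nabla\Psi(u)=\zeta u$ with $\zeta\ne0$. At $u$, the derivative of the new map sends $u$ to $\zeta u$ and each $v\perp u$ to $\nabla^2\Psi(u)v$. Its determinant is $\zeta$ times that of the Hessian compressed to $u^\perp$, so it is nonzero.

In particular, almost no orbit ever reaches $0$.

*Step 2: almost no orbit has $u_i(t)\to-u_1$.* By the induction hypothesis, $V_t$ converges in $C^1$ on the sphere to the map $V$ obtained by replacing each $u_k(t)$ with $u_1$. Put

$$
a=\frac{e^\beta}{e^\beta+(i-1)e^{-\beta}},\qquad \sigma=2a-1 .
$$

Then $V(-u_1)=-\sigma u_1$, and the tangential derivative of $V$ at $-u_1$ is $aI$. We have $\sigma\ne0$, since $e^{2\sqrt d}$ is transcendental by the Hermite–Lindemann theorem.

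Suppose $u_i(t)\to-u_1$. Then $x_i(t)\to-\sigma u_1$ if $\gamma=0$, and $x_i(t)/t\to-\sigma u_1$ if $\gamma=1$. This is a contradiction when $\sigma<0$. So assume $\sigma>0$, and put $\mu=a/\sigma>1$.

For $\gamma=0$, the map $N\circ V$ fixes $-u_1$ with derivative $\mu I$. On a small neighborhood of $-u_1$, the maps $N\circ V_t$ with large $t$ therefore expand distances by a fixed factor greater than one. For each large $T$, at most one direction at time $T$ stays in this neighborhood forever. This direction corresponds to a ray in $H$, which is a null set.

For $\gamma=1$, choose $\kappa>0$ with $2\kappa<1<\mu-2\kappa$. On a small ball $U$ about $-\sigma u_1$, the derivative of $V_t\circ N$ is within $\kappa$ of $\mu P$ for all large $t$. Take a large $T$ and two orbits with $x(t)/t\in U$ for all $t\ge T$. Their difference $\Delta$ is $O(t)$ and satisfies

$$
\Delta(t+1)=\Delta(t)+t^{-1}\big(\mu P\Delta(t)+\xi_t\big),\qquad|\xi_t|\le\kappa|\Delta(t)|.
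$$

If $|\langle\Delta,u_1\rangle|\le|P\Delta|$ at time $t$, then

$$
|P\Delta(t+1)|\ge\Big(1+\frac{\mu-2\kappa}t\Big)|P\Delta(t)|,\qquad |\langle\Delta(t+1),u_1\rangle|\le\Big(1+\frac{2\kappa}t\Big)|P\Delta(t)|.
$$

The condition thus persists, and a nonzero $\Delta$ grows at least like $t^{\mu-2\kappa}$. This contradicts $\Delta=O(t)$. Hence the time-$T$ positions of such orbits meet each translate of $u_1^\perp$ in at most one point. They form a null set by Fubini's theorem.

In both cases, Step 1 and a countable union over $T$ prove the claim.

*Step 3.* Every remaining orbit has a limit direction $u_*\ne-u_1$ along a subsequence. At some time, the first $i$ tokens all have positive inner product with $h=N(u_1+u_*)$. Lemma 2 then gives $u_i(t)\to u_1$. ∎

The next lemma determines the shape of the collapse. It uses the sequences $i-1$ and $\binom{i-1}2$, which are classical eigenvectors of the Cesàro averaging matrix (Hardy, 1949).

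**Lemma 4.** *Let $z_i(t+1)=\sum_{k\le i}W_{ik}(t)z_k(t)$ with $W(t)$ stochastic, $z_1=0$ and $z_2(T)\ne0$. Suppose that*

$$
|\,iW_{ik}(t)/\eta_t-1|\le\kappa\le1/10\qquad(k<i,\ t\ge T).
$$

*Then $z_2(t)=\theta_tw$ for a fixed unit vector $w$, with $\theta_{t+1}=(1-W_{21})\theta_t>0$. Moreover, for $t\ge T$,*

$$
R(t):=\max_{i\ge3}\frac{|z_i(t)/\theta_t-(i-1)w|}{\binom{i-1}2}\le100\kappa+R(T)\,e^{-(\tau_t-\tau_T)/20}.
$$

*Proof.* The statement about $z_2$ is immediate. Put $y_i=z_i/\theta_t-(i-1)w$ and $\omega_i=\binom{i-1}2$. Both vanish for $i=1,2$. For $i\ge3$,

$$
(1-W_{21})\,y_i(t+1)=\sum_{k\le i}W_{ik}y_k(t)+\Big[(i-1)W_{21}-\sum_{k<i}(i-k)W_{ik}\Big]w .
$$

Both terms in the bracket lie within a factor $1\pm\kappa$ of $\eta_t(i-1)/2$. The bracket is thus at most $\kappa\eta_t(i-1)\le2\kappa\eta_t\omega_i$ in absolute value.

Since $i^{-1}\sum_{k\le i}\omega_k=\omega_i/3$,

$$
\sum_{k\le i}W_{ik}\omega_k=\omega_i-\sum_{k<i}W_{ik}(\omega_i-\omega_k)\le\big(1-\tfrac23(1-\kappa)\eta_t\big)\omega_i\le(1-0.6\eta_t)\omega_i .
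$$

Also $1-W_{21}\ge1-0.55\eta_t$. Together these give $R(t+1)\le(1-\eta_t/20)R(t)+5\kappa\eta_t$. Iterating proves the lemma. ∎

We now prove the theorem for any input distribution with a density. Almost surely, Lemma 3 applies and $Pu_2(0)\ne0$. Each step multiplies $Pu_2$ by a positive number, so it never vanishes.

For large $t$, apply Lemma 2 with $h=u_1$, and set $z_i=p_i-u_1\in u_1^\perp$. We have $A_{ik}\to1/i$. When $\gamma=1$, we also have $x_i(t)/t\to u_1$. By (13), $iW_{ik}/\eta_t\to1$ for $k<i$. Lemma 4 then applies with arbitrarily small $\kappa$, so $R(t)\to0$.

The derivative of $z\mapsto N(u_1+z)$ on $u_1^\perp$ is $I+O(|z|)$. Hence

$$
S_{ii}^{(t+1)}-S_{ij}^{(t+1)}=\tfrac\beta2|u_i-u_j|^2,\qquad |u_i-u_j|=|z_i-z_j|\big(1+O(\max_k|z_k|)\big).
\tag{14}
$$

The score gap is therefore $(1+o(1))\frac\beta2\theta_t^2(i-j)^2$.

It remains to find the rate of $\theta_t$. Eventually $W_{21}\ge\eta_t/4$, so $\theta_t=O(e^{-\tau_t/4})$. Furthermore,

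$$
A_{21}=\tfrac12+O(\theta_t^2),\qquad \langle x_2(t+1),u_1\rangle=\gamma\langle x_2(t),u_1\rangle+1+O(\theta_t^2).
$$

For either value of $\gamma$, the second equation gives $\langle x_2(t+1),u_1\rangle=\eta_t^{-1}(1+O(e^{-\tau_t/2}))$. By (13),

$$
W_{21}=\eta_t/2+O(\eta_te^{-\tau_t/2}),
$$

and the error is summable in $t$. Thus $\theta_t/\prod_{s<t}(1-\eta_s/2)$ has a positive finite limit. The product equals $2^{-t}$ when $\gamma=0$. It equals $\binom{2t}t4^{-t}\sim(\pi t)^{-1/2}$ when $\gamma=1$. Squaring gives the stated rates. ∎

### A.4 Proof of Theorem 1(c)

**Before the onset.** Suppose $\tau_{\ell-1}/\tau_*\to0$. Then $\delta\to0$ in probability, so Lemma 1 gives $S^{(\ell)}_{ij}-S^{(1)}_{ij}\to0$ in probability. By (G3), each difference $S^{(1)}_{ij}-S^{(1)}_{ik}$ with $i>j>k$ has a nondegenerate Gaussian limit.

With probability tending to one, the off-diagonal entries in each row are therefore ordered as in $S^{(1)}$. That order is uniformly distributed, by exchangeability. This gives the limit $1/2$, and the last row gives the bound $1/(n-1)!+o(1)$.

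**After the onset.** Exponentially long time scales are known for unmasked attention (Geshkovski et al., 2024). We need the following deterministic bound on the time until the scores are ordered.

**Lemma 5.** *Let $\beta>0$, $b=\max(\beta,1)$, $c=(1-\alpha)/(2n)$ and $\Lambda=e^{(1-\alpha)b}/b$. Suppose that $r_i(0)\le1$ and $|C_{ij}(0)-\alpha|\le M/b\le c/2$ for all $i\ne j$. Then $S^{(t+1)}$ exhibits recency bias whenever $\tau_t\ge K\Lambda$, where $K$ depends only on $n,\alpha,M$.*

*Proof.* Since $\Lambda\ge1-\alpha$, constants are $O(\Lambda)$. Fix a small $\kappa>0$, to be chosen in terms of $n$ alone.

Let $h=N(\sum_ku_k(0))$. The hypothesis gives $\langle u_i(0),h\rangle\ge1/(2n)\ge c$ and $|Pu_2(0)|\ge c$. By Lemma 2, the first bound holds at all times.

*Step 1: collapse.* For $a\ge0$, define

$$
D_a(t)=\max_i\big(1-\langle u_i(t),u_1+ah\rangle\big)_+ .
$$

Suppose $D_a(t)\le1$, so that all these inner products are nonnegative. Since $|x_i(t+1)|\le1+\gamma r_i$,

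$$
\langle u_i(t+1),u_1+ah\rangle\ge\sum_{k\le i}\frac{B_{ik}}{1+\gamma r_i}\langle u_k(t),u_1+ah\rangle .
$$

The weights sum to one, and the inner product for $k=1$ is at least one. Also $A_{i1}\ge e^{-b(D_a+a)}/n$ and $1+\gamma r_i\le2/\eta_t$. Hence

$$
D_a(t+1)\le\Big(1-\frac{\eta_t}{2n}e^{-b(D_a(t)+a)}\Big)D_a(t).
\tag{15}
$$

First take $a=M/(cb)\le1/2$, for which $D_a(0)\le1-\alpha$. While $bD_a\in(k,k+1]$ for an integer $k\ge1$, step $t$ reduces $bD_a$ by at least $\eta_tke^{-k-1-M/c}/(2n)$. The effective depth spent in this interval is at most $1+2ne^{k+1+M/c}/k$. The sum of these bounds over $1\le k<(1-\alpha)b$ is $O(\Lambda)$.

Once $bD_a\le1$, a further $O(1)$ effective depth gives $bD_a\le1/2$. At that time $D_0\le D_a+a\le1$ and $bD_0\le1/2+M/c$. Now apply (15) with $a=0$. We obtain a time $T_1$ with $\tau_{T_1}=O(\Lambda)$ such that

$$
1-C_{i1}(t)\le\kappa/b\qquad\text{for all }i\text{ and all }t\ge T_1 .
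$$

*Step 2: nearly uniform weights.* For $t\ge T_1$, the triangle inequality gives $1-C_{ik}\le4\kappa/b$. Thus $iA_{ik}=1+O(\kappa)$.

If $\gamma=0$, put $T_2=T_1$. If $\gamma=1$, then $(1-\kappa)(t-T_1)\le\langle x_i(t),u_1\rangle\le r_i(t)\le t+1$, and we put $T_2=\lceil(T_1+1)/\kappa\rceil$. In both cases $\tau_{T_2}=O(\Lambda)$, and $\eta_t(1+\gamma r_i)=1+O(\kappa)$ for $t\ge T_2$.

Apply Lemma 2 with the vector $u_1$ and margin $1-\kappa$, and set $z_i=p_i-u_1$. For $t\ge T_2$ and $k<i$, we get $iW_{ik}/\eta_t=1+O(\kappa)$ and $|z_i|=O(\sqrt\kappa)$, with absolute constants.

*Step 3: the second token is not too close to the first.* By (6),

$$
|Pu_2(t+1)|\ge\Big(1-\frac{A_{21}}{1+\gamma r_2}\Big)|Pu_2(t)|.
$$

We have $A_{21}\le1/2$ and $\gamma r_2(t)\ge\gamma\langle x_2(t),h\rangle\ge\gamma ct$. The subtracted fraction is thus at most $\min(1/2,\eta_t/(2c))$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$,

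$$
|z_2(T_2)|\ge|Pu_2(T_2)|\ge c\,e^{-\tau_{T_2}/c}.
$$

In Lemma 4 we therefore have $R(T_2)\le e^{O(\Lambda)}$. After a further $O(\Lambda)$ effective depth, $R(t)=O(\kappa)$ at all later times. By (14),

$$
|u_i-u_j|=\theta_t\big(i-j+O(\sqrt\kappa)\big),
$$

with a constant depending only on $n$. For small $\kappa$, these distances increase strictly with $i-j$, which is recency bias. ∎

For $\beta=\sqrt d$ we have $\Lambda=\tau_*$. By (G1) and (G2), the hypothesis of Lemma 5 holds with probability arbitrarily close to one, if we take first $M$ and then $d$ large. This completes the proof. ∎

### A.5 Proof of Theorem 2

We first analyze (6) with uniform attention. We treat the initial directions and radii as separate data, so $r_i(0)=0$ is allowed. The argument uses the likelihood-ratio order from the theory of total positivity (Karlin, 1968).

**Lemma 6.** *Let $\beta=0$, $r_i(0)=0$, and $C_{ij}(0)=\alpha\in[0,1)$ for $i\ne j$. Then for all $t\ge1$ and $k<j<i$,*

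$$
C_{ik}(t)\le C_{ij}(t)\,C_{jk}(t),
$$

*and $C(t)$ exhibits recency bias.*

*Proof.* The vectors $u_1(0),\dots,u_n(0)$ are linearly independent. Identify each hidden state with its coefficient vector in this basis, which is nonnegative.

For nonzero nonnegative vectors, write $p\preceq q$ if $p_aq_b\ge p_bq_a$ for all $a<b$. This is the likelihood-ratio order. It is reflexive and transitive, and it is preserved by positive linear combinations on either side.

We claim that $u_i(t)\preceq u_{i+1}(t)$ for all $i$ and $t$. This is clear at $t=0$. Suppose it holds through time $t$. For $s\le t$, the vector $u_i(s+1)$ is a positive combination of vectors $u_k(s)\preceq u_i(s)$. Hence $u_i(s+1)\preceq u_i(s)$.

Let $I=\{t\}$ if $\gamma=0$, and $I=\{0,\dots,t\}$ if $\gamma=1$. By (6),

$$
(i+1)\,x_{i+1}(t+1)=i\,x_i(t+1)+\sum_{s\in I}u_{i+1}(s).
$$

For each $s\in I$ we have $x_i(t+1)\preceq u_i(s)\preceq u_{i+1}(s)$. Therefore $x_i(t+1)\preceq x_{i+1}(t+1)$, which proves the claim.

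Now fix $t\ge1$. Let $m_i$ be the coefficient vector of $u_i(t)$, scaled to sum to one. It is a nonnegative combination of the vectors $u_k(1)$ with $k\le i$, and $u_k(1)$ is proportional to the indicator of $\{1,\dots,k\}$. Thus the entries of $m_i$ are nonincreasing. Its support is exactly $\{1,\dots,i\}$.

Put $Q_{ij}=\sum_am_{ia}m_{ja}$, and let $k<j<i$. Since $m_k\preceq m_j\preceq m_i$, the Cauchy–Binet formula gives

$$
\Delta_1:=Q_{jk}Q_{ij}-Q_{jj}Q_{ik}=\sum_{a<b}(m_{ja}m_{ib}-m_{jb}m_{ia})(m_{ka}m_{jb}-m_{kb}m_{ja})\ge0 .
$$

For probability vectors $p\preceq q$ and a nonincreasing sequence $f$,

$$
\sum_af_a(p_a-q_a)=\sum_{a<b}(p_aq_b-p_bq_a)(f_a-f_b)\ge0 .
$$

Hence $Q_{jk}\ge Q_{jj}$ and $Q_{jk}\ge Q_{ik}$. The quantity $\Delta_2:=Q_{jk}+Q_{ij}-Q_{jj}-Q_{ik}$ is then nonnegative, because $Q_{jk}>0$ and

$$
Q_{jk}\Delta_2=(Q_{jk}-Q_{jj})(Q_{jk}-Q_{ik})+\Delta_1\ge0 .
$$

The hidden states with coefficients $m_i$ have Gram matrix $G_{ij}=\alpha+(1-\alpha)Q_{ij}$. It satisfies

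$$
G_{jk}G_{ij}-G_{jj}G_{ik}=(1-\alpha)^2\Delta_1+\alpha(1-\alpha)\Delta_2\ge0 .
$$

Dividing by $G_{jj}\sqrt{G_{ii}G_{kk}}$ gives $C_{ik}\le C_{ij}C_{jk}$. Finally, every off-diagonal cosine lies in $(0,1)$, since $G$ has positive entries and the $m_i$ are linearly independent. Recency bias follows. ∎

To prove the theorem, apply Lemma 5 with $0<\beta\le1$ and $M=(1-\alpha)/(4n)$. It gives a time $T$, independent of $d$ and $\beta$, such that $S^{(t+1)}$ exhibits recency bias for all $t\ge T$. The only requirement is that $(C(0),r(0))$ lie in a fixed neighborhood of the data in Lemma 6.

By (6), the Gram matrix of the vectors $x_i(t+1)$ is $BC(t)B^\top$. Thus, near the data of Lemma 6, each $C(t)$ is a continuous function of $(\beta,C(0),r(0))$ that does not depend on $d$. The finitely many strict inequalities with $1\le t<T$ therefore persist when $\beta\le\beta_0$ and $(C(0),r(0))$ lies in a smaller fixed neighborhood.

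By (G1) and (G2), the input lies in this neighborhood with probability at least $1-Ke^{-cd}$. ∎

### A.6 Proof of Proposition 1

Without LayerNorm, the update is $x_i^{(t+1)}=\sum_{k\le i}A_{ik}x_k^{(t)}$. The first token $x_1$ is fixed, and all tokens stay in the convex hull of the inputs. The scores are thus bounded, so $A_{i1}$ is bounded below. It follows that $z_i=x_i^{(t)}-x_1\to0$ and $A_{ik}\to1/i$.

The vector $z_2$ is always a positive multiple of $w=N(x_2^{(0)}-x_1)$. Lemma 4 with $W=A$ gives $z_j=\theta_t\big((j-1)w+o(1)\big)$. For $i\ge j>k$, therefore,

$$
S^{(t+1)}_{ij}-S^{(t+1)}_{ik}=\frac{\langle x_i^{(t)},z_j-z_k\rangle}{\sqrt d}=\frac{\theta_t}{\sqrt d}\big((j-k)\langle x_1,w\rangle+o(1)\big).
$$

The hypothesis says that $\langle x_1,w\rangle<0$, so this is negative for large $t$. For Gaussian inputs, Bernstein's inequality gives $\langle x_1^{(0)},x_2^{(0)}\rangle<1/2<|x_1^{(0)}|^2$ with probability $1-e^{-\Omega(d)}$. ∎
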